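# Dimension-Free and Norm-Free Learning with Multiplicative Margins for Non-Negative Perceptrons on Binary Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier has multiplicative margin $\alpha$ if every wrong class scores at most $1-\alpha$ times the true class. This paper determines what that condition guarantees by itself in the setting for which it was introduced: binary input vectors and non-negative weights. The governing quantity is the *chain length* $n$ of the data, the order of the largest triangular submatrix with unit diagonal.

For $K$ classes and every set of inputs, the capacity (Natarajan dimension) at margin $\alpha$ lies between $n$ and $O(Kn/\alpha^2)$, whatever the dimensionality and the size of the weights. Some input sets attain the upper bound up to a constant, provided that $\alpha\le1/4$ and $n$ exceeds a constant multiple of $\ln(K/\alpha)$. With high probability, every non-negative classifier with margin $\alpha$ on $N$ i.i.d. instances has error $\tilde O(Kn/(\alpha^2N))$, with $n$ measured on the training set.

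We also give a multiplicative update rule with the per-round cost of a Perceptron. In dimension $D$, it reaches margin $\alpha$ after $O(Kn^2\ln^2(KD/\varepsilon)/\varepsilon^2)$ mistakes whenever margin $\alpha+2\varepsilon$ is attainable. The capacity bound rests on writing normalized scores as averages of decision lists, whose VC dimension we bound by a topological argument.

# 1 Introduction

**Margins.** Two kinds of guarantees are standard for linear classifiers. One counts parameters, and becomes vacuous when the dimensionality exceeds the number of training instances. The other divides the radius $R$ of the data by an additive margin $\gamma$ (Novikoff, 1962), and becomes vacuous when the scores span many orders of magnitude.

**The multiplicative margin** compares class scores by their ratio and involves no norms. It was introduced for Perceptrons with non-negative weights on high-dimensional binary codes (Kussul et al., 2001), the format common in Hyperdimensional Computing (HDC).

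**Existing analysis.** Rachkovskij et al. (2026) developed this mechanism into the MMPerc family and proved mistake bounds for it. Their bounds are still expressed through $R$ and $\gamma$. In the separable case they require $\alpha<\gamma^2/R^2$ or $\alpha<\gamma/R$, depending on the rule, so the multiplicative margin appears as a perturbation of an additive one. Their future directions include generalization of overparameterized models, non-negative weights, and multiplicative weight updates.

**Our study.** We ask whether the multiplicative margin alone makes learning possible. For binary inputs and non-negative weights, with $K$ and $\alpha$ fixed, the answer is complete: the required sample size is proportional to the chain length of the input set, for every encoding. The chain length never exceeds the dimensionality, and it can stay constant while the dimensionality and the rank of the data grow.

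Our main **contributions**, all for binary inputs and non-negative weights, are as follows:

1. A representation of normalized score differences as averages of decision lists, and the sharp bound $2n-1$ on the VC dimension of two-class lists (Theorem 1).
2. Capacity bounds $n$ and $O(Kn/\alpha^2)$ without logarithmic factors, with a matching example for $\alpha\le1/4$ and $n$ at least of order $\ln(K/\alpha)$ (Theorem 2).
3. Generalization bounds that hold for any training method and use only the margins and the chain length of the training set (Theorem 3).
4. An efficient learning rule that converges whenever a slightly larger multiplicative margin is attainable, with a mistake bound polylogarithmic in the dimensionality (Theorem 4) and an extension to non-separable data (Theorem 6).
5. A proof that, for fixed $K$ and $\alpha$, the best deterministic mistake bound in terms of $n$ alone is quadratic, up to a logarithm (Theorem 5).

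# 2 Background and Basic Notions

## 2.1 The Model: Non-Negative Multiclass Perceptron

Instances belong to a non-empty *domain* $X\subseteq\{0,1\}^D\setminus\{\mathbf 0\}$, such as the set of outputs of an encoder. We identify $\mathbf x$ with the set of its active (equal to 1) components. Labels belong to $[K]=\{1,\dots,K\}$, $K\ge2$. A classifier is a $K\times D$ matrix $\mathbf W\ge0$ with rows $\mathbf w_i$ and scores $s_i=\langle\mathbf w_i,\mathbf x\rangle$. It *errs* on $(\mathbf x,y)$ if $s_y\le\max_{i\ne y}s_i$.

For $0<\alpha<1$, $\mathbf W$ has *margin* $\alpha$ on $(\mathbf x,y)$ if

$$s_y>0\quad\text{and}\quad s_i\le(1-\alpha)s_y\ \ \forall i\ne y.\tag{2.1}$$

**Notation.** $C$ denotes a positive absolute constant, which may differ between statements. $\|\mathbf U\|_1$ is the sum of the entries of $\mathbf U\ge0$. $\tilde O$ hides logarithmic factors.

## 2.2 Capacity and Sample Size

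Instances $\mathbf x_1,\dots,\mathbf x_m$ are *$\alpha$-shattered* if there are classes $a_t\ne b_t$ such that, for each of the $2^m$ choices $y_t\in\{a_t,b_t\}$, some $\mathbf W\ge0$ has margin $\alpha$ on all $(\mathbf x_t,y_t)$. The *capacity* $\mathrm{cap}_\alpha(X,K)$ is the largest such $m$. It is the dimension of Natarajan (1989) for a partial concept class (Alon et al., 2021).

Consider all distributions on $X\times[K]$ for which some $\mathbf W\ge0$ has margin $\alpha$ almost surely. Let $e_N$ be the best worst-case expected error of any learner given $N$ i.i.d. instances. It is known that

$$\frac1C\min\Big(1,\frac{\mathrm{cap}_\alpha-1}{N}\Big)\le e_N\le\frac{C\,\mathrm{cap}_\alpha\ln K}{N}.\tag{2.2}$$

The upper bound comes from the one-inclusion predictor applied to the labelings attainable with margin $\alpha$ (Haussler et al., 1994), (Alon et al., 2021), (Brukhim et al., 2022).

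## 2.3 Chain Length

A sequence of binary vectors is a *chain* if each member has an active component that is inactive in all earlier members. The *chain length* $n(X)$ is the greatest length of a chain in $X$. Subsequences of chains are chains.

A chain and its new components form a triangular submatrix with unit diagonal. Hence $n(X)$ is at most the rank of the data matrix over any field, and in particular $n(X)\le D$. The parameter is known from sparsification (Brakensiek & Guruswami, 2025). Related work is reviewed in Supplementary Note 1.

# 3 Method

We first relate multiplicative margins to decision lists (section 3.1). We then derive statistical guarantees (sections 3.2 and 3.3), and a learning rule with mistake bounds (sections 3.4–3.6).

## 3.1 Scores as Averages of Decision Lists

A *duel* is a triple $(\mathbf x,a,b)$ with $\mathbf x\in X$ and classes $a\ne b$. Define

$$f_{\mathbf W}(\mathbf x,a,b)=\frac{s_a-s_b}{s_a+s_b},\qquad 0/0=0.\tag{3.1}$$

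Margin $\alpha$ on $(\mathbf x,y)$ implies $f_{\mathbf W}(\mathbf x,y,i)\ge\alpha/2$ for all $i\ne y$.

Let $\pi$ be an ordering of all pairs $(i,j)\in[K]\times[D]$. For a given duel, find the first pair with $i\in\{a,b\}$ and $j\in\mathbf x$. Put $h_\pi(\mathbf x,a,b)=+1$ if $i=a$, and $-1$ otherwise. For $K=2$ this is a decision list (Rivest, 1987): the first rule whose component is active determines the class.

### 3.1.1 Theorem 1 (Representation and VC dimension)

Let $X$ be a binary domain with $n(X)\le n$.

(1) For every $\mathbf W\ge0$, there is a random ordering $\pi$ such that $f_{\mathbf W}=\mathbb E\,h_\pi$ on all duels.

(2) For $K=2$, the class $\{h_\pi\}$ has VC dimension at most $2n-1$. For every $n$, some such domain attains this value.

(3) For any $K$, the class $\{h_\pi\}$ has VC dimension at most $4Kn$.

**Proof.** See Supplementary Note 2.2.

With an $\ell_1$-normalized additive margin, a classifier is a vote of single features. Part (1) shows that with a multiplicative margin it is a vote of decision lists. The magnitudes of the weights affect only the distribution of the ordering, which is why they disappear from the bounds.

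## 3.2 Capacity Bounds

### 3.2.1 Theorem 2 (Capacity at a multiplicative margin)

(1) For every binary domain $X$, every $K\ge2$ and every $0<\alpha<1$,

$$n(X)\le\mathrm{cap}_\alpha(X,K)\le CK\,n(X)/\alpha^2.\tag{3.2}$$

(2) If $\alpha\le1/4$ and $n\ge C\ln(K/\alpha)$, some binary domain with $n(X)\le n$ has $\mathrm{cap}_\alpha(X,K)\ge Kn/(C\alpha^2)$.

**Proof.** See Supplementary Note 2.3.

The lower bound in (3.2) is attained by the $n$ unit vectors. By (2.2), at fixed $K$ and $\alpha$, a family of encoders admits a common sample size bound if and only if its chain lengths are bounded. For $K=2$, in the range of part (2) and with $N\ge n/\alpha^2$, the optimal error on the worst domain is $\Theta(n/(\alpha^2N))$. For general $K$, (2.2) leaves a factor $\ln K$.

## 3.3 Generalization Bounds

The upper bound in (2.2) concerns a special predictor. The next result covers every non-negative Perceptron, however it was trained.

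### 3.3.1 Theorem 3 (Generalization from a multiplicative margin)

Fix $0<\alpha,\delta<1$. Let $S$ consist of $N$ i.i.d. instances from any distribution on $X\times[K]$, where $X$ is a binary domain, and let $n_S$ be the chain length of $S$. Let $\mathrm{err}(\mathbf W)$ be the error probability, and let $\hat e=\hat e(\mathbf W)$ be the fraction of $S$ on which (2.1) fails. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\mathbf W\ge0$.

(1) For any $K$,

$$\mathrm{err}(\mathbf W)\le\hat e+2\sqrt{\hat e\,\xi}+3\xi,\qquad\xi=\frac{CK\,(n_S+\ln(4/\delta))\ln^2(KN)}{\alpha^2N}.$$

(2) For $K=2$,

$$\mathrm{err}(\mathbf W)\le\hat e+\frac C\alpha\sqrt{\frac{n_S}N}+3\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

**Proof.** See Supplementary Note 2.4.

For $\hat e=0$, part (1) matches the lower bound given by Theorem 2(2) and (2.2) up to logarithmic factors.

## 3.4 A Learning Rule with Multiplicative Updates

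We call the following rule MMWinnow. Its parameters are the margin threshold $\alpha\ge0$, a gap $\varepsilon>0$ with $\alpha+\varepsilon<1$, and $\Lambda\ge\max(2,\ln D)$. Put

$$\eta=\varepsilon/3,\qquad\rho=e^{-\Lambda},\qquad q=1-1/(2\Lambda).$$

The rule stores a $K\times D$ matrix $\mathbf V$ and one scale $\tau_j$ per component. Initially $v_{ij}=-2\Lambda$ and $\tau_j=1$. The weights are

$$w_{ij}=\tau_j\exp(\tau_jv_{ij}).\tag{3.3}$$

Given $(\mathbf x,y)$, let $c$ be the highest-scoring class other than $y$. A *mistake* occurs when $s_c\ge(1-\alpha)s_y$, which includes every prediction error. Nothing changes in other rounds. On a mistake, let $\tau=\max_{j\in\mathbf x}\tau_j$ and $s=\max(s_y,s_c)$, and take one of two steps.

**Correction**, if $s\ge\rho\tau$:

$$\mathbf v_y\leftarrow\mathbf v_y+\frac\eta\tau(1-\alpha-\varepsilon)\,\mathbf x,\qquad\mathbf v_c\leftarrow\mathbf v_c-\frac\eta\tau\,\mathbf x.\tag{3.4}$$

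**Rescaling**, if $s<\rho\tau$:

$$\tau_j\leftarrow q\tau_j\quad\text{for all }j\in\mathbf x\text{ with }\tau_j=\tau.\tag{3.5}$$

Step (3.4) is the asymmetric rule of Rachkovskij et al. (2026), applied in the exponent as in Winnow (Littlestone, 1988). Step (3.5) finds the scale at which each component should operate. A round takes $O(K|\mathbf x|)$ real arithmetic operations and exponentials, where $|\mathbf x|$ is the number of active components. The rule does not need to know the chain length.

## 3.5 Mistake Bounds for the Separable Case

### 3.5.1 Theorem 4 (Convergence of MMWinnow)

Consider any labeled sequence whose binary instances form a set of chain length $n$. Suppose that some $\mathbf U\ge0$ has margin $\alpha+2\varepsilon<1$ on the whole sequence. Put

$$Q=\min\Big\{\frac{\|\mathbf U\|_1}{\min_t\langle\mathbf u_{y_t},\mathbf x_t\rangle},\ K(D/\varepsilon)^n\Big\}.$$

With $\Lambda=16\ln(KD/\varepsilon)$, MMWinnow makes at most

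$$M_0=\frac{111\,Kn\Lambda\ln(4Q)}{\varepsilon^2}\le\frac{CKn^2\ln^2(KD/\varepsilon)}{\varepsilon^2}$$

mistakes.

**Proof.** See Supplementary Note 2.5.

Epoch-wise training therefore stops with margin $\alpha$ on every training instance, and for $\alpha>0$ Theorem 3 applies with $\hat e=0$. No additive margin is involved, and $\alpha$ may be arbitrarily close to the best attainable value.

If computation is not restricted, $D$ can be removed altogether.

### 3.5.2 Theorem 5 (Mistake bounds independent of the dimensionality)

Let $0<\alpha<1$, and consider sequences from a binary domain $X$ on which some $\mathbf W\ge0$ has margin $\alpha$.

(1) A deterministic learner that knows $K$, $\alpha$ and a bound $n\ge n(X)$ can ensure at most $CKn^2\ln(Kn/\alpha)/\alpha^2$ prediction errors.

(2) For every $n$, there is a domain with $n(X)\le n$ on which every deterministic learner can be forced to make at least $n^2/4$ prediction errors.

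**Proof.** See Supplementary Note 2.6.

## 3.6 Mistake Bounds for the Non-Separable Case

### 3.6.1 Theorem 6 (MMWinnow on arbitrary labels)

Consider any $T$ labeled binary instances forming a set of chain length $n$, and let $\Lambda\ge\max(\ln D,\,2\ln(6KT))$. Take any competitor $\mathbf U\ge0$ and any $Q\ge1$. Let $L$ count the rounds in which $\mathbf U$ lacks margin $\alpha+\varepsilon$ or has $\langle\mathbf u_y,\mathbf x\rangle<\|\mathbf U\|_1/Q$. Then MMWinnow makes at most

$$M_0=\frac{37K}{\varepsilon^2}\big[\,3n\Lambda\ln(4Q)+(1+2\varepsilon n)L\,\big]$$

mistakes.

**Proof.** See Supplementary Note 2.5.

Unlike a hinge loss, $L$ only counts the competitor's violations. Their size does not enter.

# 4 Illustrative Examples

## 4.1 Encodings with Short Chains

**XOR binding.** Suppose each instance is the XOR of some of $d$ atomic hypervectors. The rank over $\mathbb F_2$ is at most $d$, so $n\le d$ for every $D$. The rank over the reals can be $2^d-1$.

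**Random codes.** Let $N$ vectors have independent components, each active with probability $p$. A chain of length $k$ prescribes $k(k-1)/2$ zeros, so it exists with probability at most $(ND)^ke^{-pk(k-1)/2}$. Appending a constant bias component excludes the zero vector and adds at most 1 to the chain length. Thus $n_S=O(\ln(ND)/p)$ with high probability. For $\hat e=0$, Theorem 3 gives error $\tilde O(K/(p\alpha^2N))$, although the domain has chain length at least $D$.

## 4.2 Additive vs Multiplicative Updates

The following classical type of construction (Myhill & Kautz, 1961) separates the two kinds of rules. Let $D=n$ and $K=2$. Let $\mathbf x_t=\{t,t-1,t-3,t-5,\dots\}\cap[n]$, and label it by the parity of $t$. These instances form a chain, so every margin $\alpha<1$ is attainable (Supplementary Note 2.3.1).

Let $g_t$ be the weight of component $t$ in class $y_t$ minus its weight in the other class. Error-free integer weights satisfy $g_t\ge1+g_{t-1}+g_{t-3}+\cdots$, so $g_t$ grows at least as fast as the Fibonacci numbers. The standard Perceptron update changes $g_t$ by at most 2. Started from zero, it thus needs $2^{\Omega(n)}$ updates, under any margin test and with or without clipping at zero. For fixed $\alpha$ and $\varepsilon$, MMWinnow needs $O(n^2\ln^2n)$.

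## 4.3 The Role of the Assumptions

**Non-negative weights.** For $D\ge2$, the vectors $\mathbf 1-\mathbf e_t$ have chain length 2 and are linearly independent. Signed weights with $\mathbf w_1=-\mathbf w_2$ realize all $2^D$ labelings with scores $\pm1$, and so satisfy (2.1) for every $\alpha$.

**The margin.** Adding a large constant to all of those weights makes them non-negative and preserves the predictions. Non-negativity alone therefore does not bound the capacity in terms of $n$ either.

**Binary inputs.** Let the components run over all patterns in $\{1,2\}^m$ on $m$ instances. All supports coincide, yet the instances are $1/2$-shattered. For non-negative integer inputs, our upper bounds do apply to the thermometer code $1\{x_j\ge l\}$, $l\ge1$, with its chain length.

# 5 Discussion

The original design of Kussul et al. (2001) combines a ratio test with non-negative weights. Section 4.3 and Theorem 2 show that neither ingredient bounds the capacity in terms of $n$, whereas their combination does. They also suggest a criterion for encoders: adding components does not raise our capacity bound unless it lengthens chains.

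The results have limitations. They do not cover the signed-weight variant tested by Rachkovskij et al. (2026). The chain length can be as large as $\min(N,D)$, and we give no efficient way to compute it beyond the rank bounds. MMWinnow has not been tested experimentally, and its constants are not optimized.

## 5.1 Future Research Directions

**Efficient online learning.** It remains open whether an efficient rule can achieve a mistake bound that is independent of the weights, linear in $n$, and polylogarithmic in $D$.

**Many classes.** We do not know whether the factor $\ln K$ in (2.2) is necessary for this model.

**Similarity-preserving encoders.** Estimates of $n_S$ for binarized random projections and receptive-field codes would show when Theorem 3 is informative for them.

# 6 Conclusion

For non-negative Perceptrons on binary vectors, the multiplicative margin supports a learning theory that needs no additive margin. The chain length $n$ determines the capacity within a factor $O(K/\alpha^2)$. It controls the generalization of every classifier that attains the margin, and it bounds the mistakes of a simple multiplicative rule. The statistical bounds involve neither norms nor the dimensionality, and the efficient mistake bound involves the dimensionality only through its logarithm.

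# 1 Supplementary Note 1: Related work

## 1.1 Margin Bounds

Sharp generalization bounds for additive margins depend on $R^2/\gamma^2$ (Hanneke & Kontorovich, 2026). Geometric online methods reduce the dependence on $1/\gamma$ to a logarithm, but pay a factor of the dimensionality (Guruganesh et al., 2021). Ashlagi et al. (2026) characterize margin learnability for a different model, based on distances in metric spaces.

The passage from a base class to its averages is the margin theory of voting classifiers (Schapire et al., 1998), (Koltchinskii & Panchenko, 2002); see also (da Cunha et al., 2026) for its shattering form. We use that theory unchanged. Our contribution is to identify the base class and bound its dimension.

## 1.2 Chain Length and Sparsification

Brakensiek & Guruswami (2025) showed that non-negative weights can be replaced by $O(n\ln^6D/\varepsilon^2)$ nonzero ones while all scores are preserved within a factor $1\pm\varepsilon$. Later work sharpened such bounds (Brakensiek et al., 2026), down to $O(n/\varepsilon^2)$ for binary linear codes (Basu et al., 2026).

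To our knowledge, these are the closest earlier results. Counting sparse weight vectors would give a version of (3.2) with extra factors of $\ln D$. Even an optimal sparsifier leaves one such factor, spent on naming its support, and $\ln D$ may exceed $n$. Theorems 2 and 3 have no dependence on $D$ and do not use sparsification.

## 1.3 Decision Lists and Multiplicative Updates

Learning decision lists online by demoting rules, and its extension to intersection-closed classes, appear in (Helmbold et al., 1990), (Blum, 1998). Step (3.5) and the experts in Theorem 5 follow these ideas. Simulating a class by experts with limited advice is due to Ben-David et al. (2009). Lowering a per-coordinate learning rate by raising a weight to a power is used by Gaillard et al. (2014).

The exponential clocks in Theorem 1(1) are a standard sampling device (Cohen, 1997). Lindström (1972) treats the fact that $D+1$ non-empty subsets of $[D]$ contain two disjoint non-empty subfamilies with equal unions. Our proof of Theorem 1(2) shows that $2n$ subsets suffice. It uses a labeling in the style of Matoušek (2004).

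# 2 Supplementary Note 2: Proofs

## 2.1 Standard Tools

**(F1) Tucker's lemma** (Matoušek, 2004). Let $\lambda$ assign a value in $\{\pm1,\dots,\pm k\}$ to every pair $(I,J)$ of disjoint subsets of $[m]$, not both empty. Suppose that $\lambda(J,I)=-\lambda(I,J)$, and that $\lambda(I,J)\ne-\lambda(I',J')$ whenever $I\subseteq I'$ and $J\subseteq J'$. Then $m\le k$.

**(F2) VC classes** (Vershynin, 2018, section 8.3). A class of $\pm1$-valued functions of VC dimension at most $d$ has at most $(m+1)^d$ restrictions to points $z_1,\dots,z_m$. For independent uniform signs $\sigma_t$, it satisfies $\mathbb E\sup_h\sum_t\sigma_th(z_t)\le C\sqrt{dm}$.

**(F3) Margin bound** (Mohri et al., 2018, Theorem 5.8). Fix a class of real functions and $\theta>0$, with labels $y=\pm1$. With probability at least $1-\delta$, every $f$ in the class satisfies

$$\Pr[yf(\mathbf x)\le0]\le\frac{|\{t:y_tf(\mathbf x_t)<\theta\}|}N+\frac2{\theta N}\,\mathbb E_\sigma\sup_{f'}\sum_t\sigma_tf'(\mathbf x_t)+3\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

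**(F4) Binomial median** (Kaas & Buhrman, 1980). A binomial variable is at least its mean minus 1 with probability at least $1/2$.

## 2.2 Proof of Theorem 1 (Representation and VC dimension)

### 2.2.1 Representation

Give each pair $(i,j)$ an independent exponential time of rate $w_{ij}$, infinite if $w_{ij}=0$. Order the pairs by time, placing those with infinite time in uniformly random order.

For a duel $(\mathbf x,a,b)$, the earliest times over $j\in\mathbf x$ in rows $a$ and $b$ are independent exponentials of rates $s_a$ and $s_b$. If $s_a+s_b>0$, row $a$ comes first with probability $s_a/(s_a+s_b)$. Otherwise it comes first with probability $1/2$, by symmetry. This proves (1).

### 2.2.2 Two Classes

Exchanging the two classes of a duel only negates $h_\pi$. So it suffices to bound the number of instances $\mathbf x_1,\dots,\mathbf x_m$ shattered by decision lists with outputs $\pm1$. For $I\subseteq[m]$, let $F(I)=\bigcup_{t\in I}\mathbf x_t$.

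If $I,J$ are disjoint and not both empty, then

$$F(I)\ne F(J).\tag{S1}$$

Indeed, take a list that outputs $+1$ on $I$ and $-1$ on $J$, and consider its first rule with a component in $F(I)\cup F(J)$. If the two unions were equal, this rule would decide both an instance of $I$ and an instance of $J$. They would then get the same label.

Let $H(I)$ be the largest $l$ for which there are sets $\emptyset=F_0\subsetneq\dots\subsetneq F_l=F(I)$, all of the form $F(\cdot)$. For each $r\ge1$, some instance is contained in $F_r$ but not in $F_{r-1}$. These instances form a chain, so $H(I)\le n$.

Moreover, $F(I)\subsetneq F(I')$ implies $H(I)<H(I')$. In particular, $H(I)=n$ forces $F(I)=F([m])$. Together with (S1), this gives $1\le H(I)+H(J)\le2n-1$.

Fix a total order on the subsets of $[D]$ and put

$$\lambda(I,J)=\pm\big(H(I)+H(J)\big),$$

with the plus sign exactly when $F(I)$ precedes $F(J)$. By (S1), $\lambda(J,I)=-\lambda(I,J)$. Suppose that $I\subseteq I'$, $J\subseteq J'$, and the two labels have the same absolute value. Then $F(I)=F(I')$ and $F(J)=F(J')$, so the signs agree. Now (F1) gives $m\le2n-1$.

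For sharpness, define the *parity domain*: encode each nonzero $\mathbf z\in\mathbb F_2^n$ by the values of all linear forms on it. Its rank over $\mathbb F_2$ is $n$, so its chain length is at most $n$. Label the $2n-1$ points $\mathbf e_1$, $\mathbf e_i$, $\mathbf e_1+\mathbf e_i$ ($2\le i\le n$) arbitrarily, and build a list as follows.

1. For each $i$ such that $\mathbf e_i$ and $\mathbf e_1+\mathbf e_i$ have the same label, use the form $z_i$. It is active on exactly these two points.
2. Use a form that is active on $\mathbf e_1$ and, in each remaining pair, on exactly the point with the label of $\mathbf e_1$. Such a form exists because its values on the $\mathbf e_i$ can be chosen freely.
3. All points left have the other label, so the remaining rules output that label.

This proves (2).

### 2.2.3 Many Classes

Let $m$ duels be shattered. Some partition of $[K]$ into two parts separates the two classes of at least $m/2$ duels, since a random partition does so on average. Keep these duels. Exchanging classes where needed, assume that $a$ is always in the first part.

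Map $(\mathbf x,a,b)$ to the binary vector $\{a,b\}\times\mathbf x\subseteq[K]\times[D]$. On these vectors, $h_\pi$ is a decision list whose rule $(i,j)$ outputs $+1$ exactly when $i$ is in the first part.

Take a chain of such vectors, choose a new component $(i,j)$ for each member, and group the members by $i$. Within a group, the underlying instances form a chain in $X$. The new vectors thus have chain length at most $Kn$. Section 2.2.2 of this Note gives $m/2\le2Kn-1$. **Q.E.D.**

## 2.3 Proof of Theorem 2 (Capacity at a multiplicative margin)

### 2.3.1 Lower Bound for Every Domain

Let $\mathbf x_1,\dots,\mathbf x_n$ be a chain with new components $j_1,\dots,j_n$, and let $\kappa=1+1/(1-\alpha)$. Given any labels $y_t$, put $w_{y_tj_t}=\kappa^t$ and set the other weights to zero.

The components $j_l$ with $l>t$ are inactive in $\mathbf x_t$. So the true class scores at least $\kappa^t$, while any other class scores at most $\sum_{l<t}\kappa^l\le(1-\alpha)\kappa^t$.

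In the same way, giving weight $\kappa^{-l}$ to the $l$-th rule realizes any decision list with margin $\alpha$.

### 2.3.2 Upper Bound

Let $\mathbf x_1,\dots,\mathbf x_m$ be $\alpha$-shattered. For every choice of signs $\sigma_t$, some $\mathbf W$ has $\sigma_tf_{\mathbf W}(\mathbf x_t,a_t,b_t)\ge\alpha/2$ for all $t$. By Theorem 1(1), some $\pi$ has $\sum_t\sigma_th_\pi(\mathbf x_t,a_t,b_t)\ge\alpha m/2$. Theorem 1(3) and (F2) give $\alpha m/2\le C\sqrt{4Kn(X)\,m}$, which proves (1).

### 2.3.3 A Domain Attaining the Upper Bound

Put

$$B=\Big\lfloor\frac n{100\alpha^2}\Big\rfloor,\qquad m=\Big\lfloor\frac K2\Big\rfloor B,\qquad G=\Big\lceil\frac{8m\,2^{n/4}}{\alpha^2}\Big\rceil,\qquad D=(m+2)G.$$

Draw $m$ instances with independent fair bits, and split the components into $m+2$ groups of size $G$. For $I\subseteq[m]$ with $|I|\le B$ and one group, define non-negative weights supported on that group:

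$$w_j=\frac2G\prod_{t\in I}\big(1+4\alpha(2x_{tj}-1)\big).$$

The score $\langle\mathbf w,\mathbf x_t\rangle$ has mean $1+4\alpha$ for $t\in I$, and mean 1 otherwise. Its variance is at most $4(1+16\alpha^2)^B/G\le4\cdot2^{n/4}/G$. By Chebyshev's inequality, all $m$ scores are within $\alpha$ of their means with probability at least $1/2$.

The groups are independent, and there are at most $2^m$ sets $I$. So with probability at least $3/4$, every such $I$ has a vector $\mathbf w^I\ge0$ that scores at least $1+3\alpha$ on $I$ and at most $1+\alpha$ elsewhere. Taking singletons $I$ shows that the instances are then nonzero and distinct.

Split the instances into blocks of size $B$, and give each block its own pair of classes. Under any resulting labeling, a class receives a set $I$ of at most $B$ instances, and we give it the weights $\mathbf w^I$. Since $1+\alpha\le(1-\alpha)(1+3\alpha)$, the instances are $\alpha$-shattered.

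For $n\ge C\ln(K/\alpha)$ with $C$ large, we have $mD\le(Kn)^3\alpha^{-8}2^{n/4}\le2^{n/2}$. A chain of length $k=n+1$ prescribes $k(k+1)/2$ bits. It therefore exists with probability at most $(mD)^k2^{-k(k+1)/2}\le2^{-k}\le1/4$. Some outcome has both properties, and $m$ is at least a constant multiple of $Kn/\alpha^2$. **Q.E.D.**

## 2.4 Proof of Theorem 3 (Generalization from a multiplicative margin)

For part (2), apply (F3) to the functions $f_{\mathbf W}(\cdot,1,2)$ with $\theta=\alpha/2$. By Theorem 1, applied to the instances of $S$, and by (F2), the expected supremum is at most $C\sqrt{2n_SN}$. It remains to prove part (1).

### 2.4.1 A Small Family of Index Sets

Fix $m=2N$ labeled instances of chain length $k$. Put $r=\lceil32\ln(Km)/\alpha^2\rceil$ and $\Gamma=4Kr\ln(Km)$. There are fewer than $Km$ duels $(\mathbf x_t,y_t,i)$. By (F2) and Theorem 1(3), the functions $h_\pi$ have at most $(Km)^{4Kk}$ restrictions to them.

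For each $r$-tuple of restrictions, let $E$ be the set of indices $t$ for which some duel $(\mathbf x_t,y_t,i)$ has average value at most $\alpha/4$. This defines a family $\mathcal E$ of at most $e^{\Gamma k}$ sets.

Given $\mathbf W$, draw $r$ independent orderings as in Theorem 1(1). Call a duel *spoiled* if $f_{\mathbf W}\ge\alpha/2$ but its average is at most $\alpha/4$, or if $f_{\mathbf W}\le0$ but its average exceeds $\alpha/4$. By Hoeffding's inequality, each duel is spoiled with probability at most $e^{-r\alpha^2/32}\le1/(Km)$. Hence some draw spoils none. The corresponding $E\in\mathcal E$ satisfies

$$\{t:\mathbf W\text{ errs}\}\subseteq E\subseteq\{t:\text{(2.1) fails}\}.\tag{S2}$$

### 2.4.2 Symmetrization

Let $S'$ be an independent copy of $S$. Put $\ell=\ln(4/\delta)$ and $\Delta=\Gamma(4n_S+8\ell)+\ell$. Fix the $2N$ instances, and exchange the $t$-th members of the two samples independently with probability $1/2$. This preserves the joint distribution and leaves $k$ and $\mathcal E$ unchanged.

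First, fix a longest chain. The number of its members that fall in $S$ has mean $k/2$, and it is a constant plus at most $k$ independent fair bits. So $n_S<k/4$ has probability at most $e^{-k/8}$. Consequently $k\le4n_S+8\ell$, and hence $\Gamma k+\ell\le\Delta$, except with probability $e^{-\ell}$.

Second, for $E\in\mathcal E$, let $a$ and $a+g$ be the numbers of its members in $S$ and in $S'$. Then $g$ is a sum of at most $|E|=2a+g$ independent signs. By Hoeffding's inequality and a union bound, $g\le\sqrt{2|E|(\Gamma k+\ell)}$ for all $E$, except with probability $e^{-\ell}$.

When both conclusions hold, solving the quadratic inequality gives $g\le2\sqrt{a\Delta}+2\Delta$. Write $v=N\hat e(\mathbf W)$. By (S2), with probability at least $1-2e^{-\ell}$, every $\mathbf W$ makes at most $v+2\sqrt{v\Delta}+2\Delta$ errors on $S'$.

Suppose now that, for a given $S$, some $\mathbf W$ has $N\,\mathrm{err}(\mathbf W)>v+2\sqrt{v\Delta}+3\Delta$. Since $\Delta\ge1$, (F4) shows that this $\mathbf W$ exceeds the preceding bound on $S'$ with probability at least $1/2$. Such samples $S$ therefore have probability at most $4e^{-\ell}=\delta$. Finally, $\Delta/N\le\xi$. **Q.E.D.**

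## 2.5 Proof of Theorems 4 and 6 (Mistake bounds for MMWinnow)

Take $\mathbf U$, $Q$ and $L$ as in Theorem 6, and call the $L$ rounds *bad*. We may assume $\mathbf U\ne0$, as otherwise every round is bad. Put

$$A=3n\Lambda\ln(4Q)+(1+2\varepsilon n)L.$$

We show that there are at most $37KA/\varepsilon^2$ mistakes whenever

$$6K\min(T,A)\le e^{\Lambda/2}.\tag{S3}$$

This contains Theorem 6. Let $M_{\rm cor}$ and $M_{\rm res}$ count the corrections and rescalings made so far.

### 2.5.1 Upper Bound on the Number of Corrections

Let $Z=\sum_{i,j}\exp(\tau_jv_{ij})$. Initially $Z=KD\rho^2\le K\rho$.

In a correction, $z_j=\eta\tau_j/\tau\le\eta$ for $j\in\mathbf x$, and $\sum_{j\in\mathbf x}z_j\exp(\tau_jv_{ij})=\eta s_i/\tau$. For $0\le z\le\eta$ we have $e^z\le1+(1+\eta)z$ and $e^{-z}\le1-(1-\eta/2)z$. Hence the change in $Z$ is at most

$$\frac\eta\tau\Big[(1-\alpha-\varepsilon)s_y-s_c+\tfrac32\eta s\Big].$$

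We have $(1-\alpha-\varepsilon)s_y-s_c\le-\varepsilon s$. For $s=s_y$ this is the mistake condition, and for $s=s_c$ it follows from $s_y\le s_c$. So $Z$ decreases by at least $\varepsilon^2s/(6\tau)\ge\varepsilon^2\rho/6$.

In a rescaling, the affected terms of row $i$ sum to at most $s_i/\tau<\rho$. Each such term $z$ becomes $z^q$. If $z\ge\rho^2$, then $z^q\le ez$. Otherwise $z^q\le e\rho^2$. So $Z$ increases by at most $K[(e-1)\rho+eD\rho^2]\le5K\rho$.

At all times, therefore,

$$0<Z\le K\rho(1+5M_{\rm res})-\varepsilon^2\rho M_{\rm cor}/6.\tag{S4}$$

### 2.5.2 Lower Bound on the Scales

Suppose that $M_{\rm res}\le A$ so far. By (S3) and (S4), $Z\le e^{-\Lambda/2}$ has held throughout. Hence $-v_{ij}\ge\Lambda/(2\tau_j)$ for all $i,j$.

Let $P=-\sum_{i,j}u_{ij}v_{ij}$. At the start of a mistake round, for every class $i$,

$$P\ge\frac\Lambda{2\tau}\langle\mathbf u_i,\mathbf x\rangle.\tag{S5}$$

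Initially $P=2\Lambda\|\mathbf U\|_1$, and rescalings do not change $P$. A correction changes it by

$$\frac\eta\tau\big[\langle\mathbf u_c,\mathbf x\rangle-(1-\alpha-\varepsilon)\langle\mathbf u_y,\mathbf x\rangle\big].$$

This is non-positive unless the round is bad. In a bad round it is at most $2\eta P/\Lambda$, by (S5). Thus $P\le2\Lambda\|\mathbf U\|_1e^{2\eta L/\Lambda}$.

In a mistake round that is not bad, (S5) with $i=y$ now gives $\tau\ge e^{-2\eta L/\Lambda}/(4Q)$. Writing $\tau=q^k\le e^{-k/(2\Lambda)}$, we obtain

$$0\le k\le2\Lambda\ln(4Q)+4\eta L.\tag{S6}$$

### 2.5.3 Combining the Bounds

After a rescaling at a value $\tau$, every component of that instance has scale below $\tau$, and scales never increase. A later instance rescaled at the same $\tau$ has a component whose scale equals $\tau$. That component is inactive in all earlier instances rescaled at $\tau$. These instances thus form a chain, so there are at most $n$ rescalings for each $k$.

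By (S6), even after the next rescaling,

$$M_{\rm res}\le L+n\big(1+2\Lambda\ln(4Q)+4\eta L\big)\le A.$$

By induction, $M_{\rm res}\le A$ always. Then (S4) gives $M_{\rm cor}\le36KA/\varepsilon^2$, and the total is at most $37KA/\varepsilon^2$. Theorem 6 follows.

### 2.5.4 Removing the Dependence on the Weights

Let $\mathbf U$ have margin $\alpha+2\varepsilon$ on the whole sequence. We construct $\mathbf U'\ge0$ with margin $\alpha+\varepsilon$ whose true-class scores are all at least $\|\mathbf U'\|_1/(KG^n)$, where $G=D/\varepsilon$. Below, $s_i$ and $s_i'$ are the scores of $\mathbf U$ and $\mathbf U'$.

Put $m_j=\max_iu_{ij}$ and $\mu(\mathbf x)=\max_{j\in\mathbf x}m_j$. The true class has the largest score, so $s_y\ge\mu(\mathbf x)>0$. Let $\mu_1>\dots>\mu_k$ be the values of $\mu$ on the instances, and let $\mu_{k+1}=0$. Instances with strictly increasing $\mu$ form a chain, so $k\le n$. Define

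$$\phi_1=1,\qquad\phi_{l+1}=\phi_l\max\Big(1,\frac{\mu_l}{G\mu_{l+1}}\Big)\quad(l<k).$$

The factors $\phi_l$ are non-decreasing. The products $\phi_l\mu_l$ are non-increasing. They fall by a factor of at most $G$ per step, and by exactly $G$ whenever $\phi_{l+1}>\phi_l$.

To obtain $\mathbf U'$, multiply column $j$ by $\phi_l$ if $\mu_{l+1}<m_j\le\mu_l$. Set the columns with $m_j>\mu_1$, which are never active, to zero.

Let $\mu(\mathbf x)=\mu_l$. Each nonzero active column is multiplied by at least $\phi_l$. If its factor is larger, its new entries are at most $\phi_l\mu_l/G$. Therefore

$$\phi_ls_i\le s_i'\le\phi_ls_i+D\phi_l\mu_l/G\le\phi_l(s_i+\varepsilon s_y),$$

and $\mathbf U'$ has margin $\alpha+\varepsilon$. Also $\|\mathbf U'\|_1\le KD\mu_1$ and $s_y'\ge\mu_1/G^{n-1}$, as required.

For the $Q$ of Theorem 4, one of $\mathbf U,\mathbf U'$ is thus a competitor with $L=0$. It remains to check (S3). Put $Y=KD/\varepsilon\ge4$, so that $\Lambda=16\ln Y$. Since $n\le D$, we have $\ln(4Q)\le2n\ln Y\le2D\ln Y$, and

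$$6KA\le576\,KD^2\ln^2Y\le576\,Y^3\le Y^8=e^{\Lambda/2}.$$

Theorem 4 follows. **Q.E.D.**

## 2.6 Proof of Theorem 5 (Mistake bounds independent of the dimensionality)

### 2.6.1 Upper Bound

Fix an integer $T$. The learner undoes every round in which it predicts correctly, so rounds are indexed by its errors. We show that $T$ errors are impossible for a suitable $T$.

**Experts.** An expert is a set of at most $Kn^2$ triples $(t,i,r)\in[T]\times[K]\times[Kn]$. There are at most $(TK^2n+1)^{Kn^2}$ experts. Each keeps sets $F_{ir}\subseteq[D]$, initially empty. In round $t$, it adds the components of $\mathbf x$ to $F_{ir}$ for each of its triples $(t,i,r)$. It then computes $\hat p_i=\max\{r:\mathbf x\subseteq F_{ir}\}$, with $\max\emptyset=0$, and answers the duel $(\mathbf x,a,b)$ by $\mathrm{sign}(\hat p_b-\hat p_a)$.

On any $T$ instances, every $h_\pi$ is reproduced by some expert. To see this, let $p_i(\mathbf x)$ be the position in $\pi$ of the first pair $(i,j)$ with $j\in\mathbf x$. Instances with strictly decreasing $p_i$ form a chain, so $p_i$ takes at most $n$ values on $X$. Replace the values of all the $p_i$ by their joint ranks in $[Kn]$.

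Include the triple $(t,i,r)$, with $r=p_i(\mathbf x_t)$, whenever $\mathbf x_t\not\subseteq F_{ir}$ at the start of round $t$. For each of the at most $Kn$ pairs $(i,r)$ in use, the added instances form a chain. So at most $Kn^2$ triples are needed. Since $\mathbf x\subseteq F_{ir}$ implies $p_i(\mathbf x)\ge r$, this expert has $\hat p_i=p_i$.

**Voting.** Give each expert weight 1. Predict the class whose weighted vote against every other class is positive, or class 1 if there is none. There is at most one such class. After an error, some duel $(\mathbf x,y,i)$ has a non-positive weighted vote. Multiply each expert's weight by $1+\alpha h/4$, where $h$ is its answer on this duel. The total weight does not increase.

All the chosen duels have $f_{\mathbf W}\ge\alpha/2$. After $T$ errors, Theorem 1(1) therefore gives an ordering, and hence an expert, whose answers sum to at least $\alpha T/2$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$, its log-weight is at least $\alpha^2T/16$. So

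$$\alpha^2T/16\le Kn^2\ln(TK^2n+1).$$

This fails for $T=\lceil CKn^2\ln(Kn/\alpha)/\alpha^2\rceil$ with $C$ large.

### 2.6.2 Lower Bound

Use the parity domain of section 2.2.2 of this Note. The adversary maintains a decision list and the subspace of $\mathbb F_2^n$ on which all its forms vanish. It presents a basis of this subspace and contradicts each prediction with a label in $\{1,2\}$.

It then appends two rules. The first outputs class 1 and uses a form that, among the basis vectors, is active exactly on those labeled 1. The second outputs class 2 and uses a form active on the whole basis. The dimension of the subspace falls by at most 2.

Repeating this forces at least $n+(n-2)+\cdots\ge n^2/4$ errors. The final list agrees with all labels, and it is realized with margin $\alpha$ by section 2.3.1 of this Note. **Q.E.D.**
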